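\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
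\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\la}{\lambda}
\newcommand{\dl}{\delta}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\rkr}{{\mbox{\scriptsize rank-$r$}}}

\title{A Generic Nonisolated Solution Need Not Be Semiregular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-$r$ Newton's iteration converges quadratically to nonisolated
solutions that are semiregular, and semiregularity has been regarded as the
generic case. We show that it can fail on an open set of nonisolated
solutions. For every multiplicity $\mu\ge2$, every sufficiently large number
of variables and every even degree, we construct a square complex polynomial
system and a point on one of its solution curves with the following property.
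After any small change of the coefficients, every nonisolated solution near
that point still lies on a curve of multiplicity $\mu$. The local algebra
transversal to the curve can be any complete intersection defined over the
integers. In the examples of breadth one, a Newton step of any deficient rank
can retain the fraction $1-1/\mu$ of the error, a data error $\eps$ can cause
a solution error of order $\eps^{1/\mu}$, and depth-deflation takes $\mu-1$
steps. The systems have one redundant equation along the curve, which is the
smallest number possible.
\end{abstract}

\section{Introduction}\label{s:i}

A multiple isolated zero of a polynomial system can always be made regular by
an arbitrarily small change of the coefficients. We show in this paper that a
multiple curve of zeros may admit no such repair. Every small change then
either destroys the curve or preserves its multiplicity structure.

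The question comes from the rank-$r$ Newton's iteration
\begin{equation}\label{ni}
\bx_{i+1}~=~\bx_i-J_\rkr(\bx_i)^\dagger\,\bff(\bx_i)
\qquad\mbox{for}\quad i=0,1,\ldots
\end{equation}
of Zeng \cite{Zeng}, where $J_\rkr^\dagger$ is the Moore-Penrose inverse of
the Jacobian truncated to its $r$ largest singular values. A zero of $\bff$
is {\em semiregular} if the zero set near it is a manifold whose dimension
equals the nullity of the Jacobian. It is {\em ultrasingular} otherwise. Near
a semiregular zero with a Jacobian of rank $r$, the iteration (\ref{ni})
converges quadratically, and on inexact data its limit has an error
proportional to the data error \cite[Theorems 4.1 and 5.1]{Zeng}.

How much does the assumption of semiregularity leave out? In
\cite[\S3]{Zeng2} it is argued informally that semiregularity is generic
among singular solutions, on the ground that a perturbation cannot raise the
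nullity. If this were so, the two convergence theorems would cover almost all
nonisolated solutions. Simple examples agree. The double line $y=0$ of the
system $(y^2,\,xy^2)$ is semiregular for $(y^2+\eps y,\,xy^2)$. The same
repair works whenever the branch has enough defining equations of low degree.

We test this expectation in the space of all complex polynomial systems of a
given size and degree, so that every coefficient may be perturbed. We
construct a square system $\bff$ and a point $\bx_*$ on a curve of its zeros
such that every nonisolated zero near $\bx_*$, of every system near $\bff$,
is ultrasingular with the same local algebra (Theorem~\ref{t:main}).
Transversally to the curve, this algebra can be any complete intersection
defined over the integers. The degree can be any even number. The number of
variables has to be large, depending on the algebra but not on the degree. It
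follows that the variety of pairs (system, nonisolated zero) has irreducible
components whose general member is ultrasingular (Corollary~\ref{c:comp}).

The quadratic reduction of the error and the linear error bound therefore do
not extend from semiregular zeros to generic nonisolated zeros. On an open
set of such zeros, the contraction factor of one step of (\ref{ni}) with a
deficient rank $r$ is at best $1-1/\mu$, the error exponent is at best
$1/\mu$, and depth-deflation takes $\mu-1$ steps, with $\mu$ as large as we
please (Theorem~\ref{t:newton}). Our systems have one equation more than the
codimension of the curve. Without a redundant equation, semiregular zeros are
dense (Proposition~\ref{p:dense}). Thus the obstruction appears as soon as one
leaves the systems whose Jacobians can be surjective, the case treated earlier
by Chu \cite{Chu}.

The construction starts from the incidence equations of points and lines in a
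plane. These can carry any multiplicity structure, and no further quadratic
equation holds on their solutions. We attach Desargues configurations to rule
out all nontrivial first order perturbations (\S\ref{s:r}). Two reductions
then produce a square system with a solution curve (\S\ref{s:one} and
\S\ref{s:sq}), and a compactness argument passes from first order to actual
perturbations (\S\ref{s:main}).

Systems with solution sets of unexpected dimension are the exceptional sets of
Sommese and Wampler \cite{SW}. Cobian, Hauenstein and Wampler \cite{CHW}
recover such systems from perturbed data. Tseng \cite{Tseng} proves that, in a
large range of degrees, the largest component of the locus of projective
hypersurfaces with excess intersection of positive dimension consists of those
containing a line. Deflation \cite{LVZ,DLZ,HW} regularizes a given singular
zero by enlarging the system. To our knowledge, none of these works decides
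whether ultrasingularity can be generic, and no example was known.

Our source of multiplicity structures is Mn\"ev's universality theorem
\cite{Mnev} in the form given by Lafforgue \cite{Laf}. The idea of
transporting this theorem to other moduli problems is familiar from Vakil's
Murphy's law \cite{Vakil}. There, as in Mumford's example \cite{Mum62}, it is
the parameter space that is singular or nonreduced. Hilbert schemes also have
components whose general member is nonreduced, as Iarrobino \cite{Iar} showed.
That statement concerns flat families, whereas a perturbation of a system is
free to lower the multiplicity. The work here lies in excluding all such
perturbations.

\section{Preliminaries}\label{s:p}

We work over $\C$. The space of polynomial mappings $\C^n\to\C^m$ of degree at
most $d$ is denoted by $\cP(n,m,d)$. The Jacobian of $\bx\mapsto\bff(\bx)$ is
$\bff_\bx$ or $J$, and $(\bff)$ is the ideal generated by the entries of
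$\bff$. A {\em form} is a homogeneous polynomial, and forms of negative degree
are zero. A property holds at a {\em general} point of an irreducible variety
if it holds on a nonempty Zariski open subset.

Throughout, $\bq=(q_1,\ldots,q_b)$ consists of $b\ge1$ polynomials in
$\by\in\C^b$ with integer coefficients, without constant or linear terms, and
with an isolated zero at the origin. The basic example is $\bq=y^\mu$ with
$\mu\ge2$.

\begin{definition}[Type of a Zero]\label{d:type}
A zero $\bx_*\in\C^n$ of $\bff$ has {\em type $\bq$ and dimension $k$} if
there are holomorphic coordinates
$(\bt,\by,\bz)\in\C^k\times\C^b\times\C^{n-k-b}$ centered at $\bx_*$ in which
$\bff$ and $\phi=(\bq(\by),\bz)$ generate the same ideal of germs.
\end{definition}

Near such a zero, the zero set is the manifold $\{\by=\bo,\,\bz=\bo\}$ and all
its points have type $\bq$. The nullity is $k+b$, so they are ultrasingular.
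The definition is equivalent to requiring that the local algebra of $\bff$ be
isomorphic to $\C\{\bt,\by\}/(\bq)$, since lifts of $\bt$ and $\by$ can be
completed to coordinates by elements $\bz$ of the ideal. The type is preserved
when we append equations whose differentials are independent on the tangent
space of the zero manifold, since these can replace some of the coordinates
$\bt$.

A {\em syzygy} of a polynomial mapping $\bff$ is a polynomial row vector $\la$
with $\la\bff\equiv0$. The ring of holomorphic germs at a point is faithfully
flat over the algebraic local ring. Hence a holomorphic syzygy is a
combination of polynomial ones, and membership of a polynomial in $(\bff)$ is
the same in both local rings.

\begin{lemma}\label{l:G}
Let $\bx_*$ be a zero of type $\bq$ and dimension $k$ of a polynomial mapping
$\bff:\C^n\to\C^m$. Then $\bff=G\phi$ near $\bx_*$ for a holomorphic
$m\times(n-k)$ matrix $G$ of full column rank. The values of the syzygies at
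$\bx_*$ form the left kernel of $G(\bx_*)$, which has dimension $m-n+k$.
\end{lemma}

\begin{proof}
Write $\bff=G\phi$ and $\phi=G'\bff$. The entries of $\phi$ form a regular
sequence, so the coefficients of any relation among them vanish at $\bx_*$.
Thus $G'G=I$ at $\bx_*$, and $\la G=\bo$ at $\bx_*$ for every syzygy $\la$.
Conversely, the left kernel of $G$ is a holomorphic vector bundle whose
sections are holomorphic syzygies.
\end{proof}

We call $m-n+k$ the number of {\em redundant equations}.

Let $\bff$ be a vector of quadratic forms and let $Z$ be an irreducible
component of $\bff^{-1}(\bo)$. Denote by $\cI(\bff,Z)$ the ideal of
polynomials that belong to $(\bff)$ near a general point of $Z$. A polynomial
vector $\dl$ is {\em admissible} if $\la\dl$ vanishes on $Z$ for every syzygy
$\la$ of $\bff$.

\begin{definition}[Rigid System]\label{d:rigid}
The pair $(\bff,Z)$ is {\em rigid} if, for $j=0,1,2$, every admissible vector
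$\dl$ of forms of degree $j$ can be written as
\[ \dl~=~\bff_\bx\,\xi+\bh, \]
where $\xi$ is a vector of forms of degree $j-1$ and the entries of $\bh$
belong to $\cI(\bff,Z)$.
\end{definition}

The first term is an infinitesimal change of variables, and the second is an
infinitesimal change of generators of the local ideal.

We use the following universality theorem. The realization scheme of a matroid
of rank three consists of the tuples of points in $\PP^2$, indexed by its
elements, for which the determinants of dependent triples vanish and those of
independent triples do not.

\begin{theorem}[Mn\"ev, Lafforgue]\label{t:mnev}
For every affine scheme $X$ of finite type over $\mathbb{Z}$ there is a simple
matroid of rank three whose realization scheme is a principal
$\mathrm{PGL}_3$-bundle over an open subscheme of some $X\times\mathbb{A}^N$
that projects onto $X$.
\end{theorem}

See \cite[Th\'eor\`eme I.14]{Laf} and \cite[\S5]{Car}, and also \cite{LV}.

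Finally, let $V=\bigoplus_sV^s$ be a sum of pairwise nonisomorphic irreducible
representations of $\GL_3$. By the density theorem of Burnside and Jacobson,
the group elements span $\bigoplus_s\mathrm{End}(V^s)$. For linear functionals
$B_i$ on $V$ and vectors $\bw_i\in V$ this gives
\begin{equation}\label{burn}
\sum_iB_i(g\,\bw_i)=0~\mbox{ for all }g\in\GL_3
\quad\Longrightarrow\quad
\sum_iB_i^s\otimes\bw_i^s=0~\mbox{ for all }s.
\end{equation}
We apply it to $\C^3\otimes(\C^3)^*$, which is the sum of its scalar and
traceless parts, and to the tensor square of $\C^3$ or $(\C^3)^*$, which is
the sum of its symmetric and antisymmetric parts.

\section{Rigid systems of points and lines}\label{s:r}

A {\em configuration} is a finite set of {\em elements} of two kinds, points
and lines, with an incidence relation between the kinds. Incident elements are
{\em neighbors}. Each element $a$ carries a variable $\bx_a\in\C^3$, and the
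{\em incidence system} has the entry $\bx_\ell^\top\bx_p$ for each point $p$
incident with a line $\ell$. A solution is {\em faithful} if any two distinct
elements of the same kind have independent vectors and
$\bx_\ell^\top\bx_p\ne0$ for all nonincident pairs. The solution set is
preserved by rescaling the vectors individually, and by $g\in\GL_3$ acting as
$g$ on points and as $g^{-\top}$ on lines.

\subsection{The Desargues configuration}

The points of the Desargues configuration are the ten pairs $ij$ in
$\{1,\ldots,5\}$, and its lines are the ten triples $ijk$. The thirty
incidences are the inclusions. Permutations of the indices are symmetries, and
complementation is a symmetry that exchanges points and lines. We call the
points $12,13,14$ together with the lines $123,124,134$ the {\em base
triangle}. After these six elements we list the other fourteen in the order
\begin{equation}\label{order}
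15;\quad125,135,145;\quad25,35,45;\quad235,245,345;\quad23,24,34;\quad234.
\end{equation}
If we omit the incidence of $34$ with $234$, every element has at most two
earlier neighbors. Where the vectors of these neighbors are independent, they
impose independent linear equations on the new vector. The 29 equations thus
define a tower of open subsets of vector bundles, which is an irreducible
manifold. The omitted equation holds on it by the theorem of Desargues.

The set $\cD$ of faithful solutions is an open subset of this tower. Near any
point of $\cD$, the omitted equation is a holomorphic combination of the other
29. Hence the left kernel of the Jacobian is spanned by a single vector
$\la=(\la_{p\ell})$, and this vector is the value of a syzygy. We call it the
{\em stress}. It is determined up to a factor and satisfies
\begin{equation}\label{equil}
\sum_{\ell}\la_{p\ell}\,\bx_\ell=\bo~\mbox{ for each }p,\qquad
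\sum_{p}\la_{p\ell}\,\bx_p=\bo~\mbox{ for each }\ell.
\end{equation}
The stress is unchanged by $\GL_3$. Rescaling each $\bx_a$ by $\tau_a$ divides
$\la_{p\ell}$ by $\tau_p\tau_\ell$.

\begin{lemma}[Properties of the Stress]\label{l:des}
The set $\cD$ is nonempty, and the following hold.
\begin{itemize}
\item[\rm(a)] No entry of the stress vanishes on $\cD$.
\item[\rm(b)] Let $\ell_1,\ell_2$ be two neighbors of a point $p$, and let $a$
be a point that has no common neighbor with $p$. No nontrivial combination of
$\la_{p\ell_1}\bx_{\ell_1}^\top\bx_a$ and $\la_{p\ell_2}\bx_{\ell_2}^\top\bx_a$
with constant coefficients vanishes on $\cD$. The same holds with points and
lines exchanged.
\item[\rm(c)] If constants $c_{p\ell}$ satisfy
$\sum c_{p\ell}\,\la_{p\ell}\,\bx_p\bx_\ell^\top=O$ on $\cD$, then there are
constants $\alpha_a$ with $c_{p\ell}=\alpha_p+\alpha_\ell$.
\end{itemize}
\end{lemma}

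\begin{proof}
General vectors $\bv_1,\ldots,\bv_5\in\C^3$ give a faithful solution
\[ \bx_{ij}=\bv_j-\bv_i\quad(i<j),\qquad
\bx_{ijk}=(\bv_j-\bv_i)\times(\bv_k-\bv_i)\quad(i<j<k). \]
Every faithful solution has this form up to rescaling. Indeed, take
$\bv_1=\bo$ and $\bv_5=\bx_{15}$, and for $j=2,3,4$ let $\bv_j$ be the
multiple of $\bx_{1j}$ for which $\bv_5-\bv_j$ is a multiple of $\bx_{j5}$.
Then $\bv_k-\bv_j$ lies on the lines $1jk$ and $jk5$, so it is a multiple of
$\bx_{jk}$.

Let $\om_l$ be $(-1)^l$ times the determinant with the four columns
$(1,\bv_i)$, $i\ne l$. Then $\sum\om_l=0$ and $\sum\om_l\bv_l=\bo$, and
faithfulness implies $\om_l\ne0$. The stress is
\[ \la_{ij,ijk}~=~\la_{jk,ijk}~=~-\la_{ik,ijk}~=~\om_i\om_j\om_k
\qquad(i<j<k). \]
The second equation in (\ref{equil}) is clear. In the first equation, the line
through $ij$ with third index $k$ contributes
$\om_i\om_j\om_k(\bv_j-\bv_i)\times(\bv_k-\bv_i)$, and these vectors sum to
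zero. This proves (a).

For (b), symmetry lets us take $p=12$ and $a=34$, and (\ref{equil}) lets us
take $\ell_1=123$ and $\ell_2=124$. The ratio of the two quantities is then
$\om_3/\om_4$, which is not constant.

For (c), put $\gamma(p,p')=c_{p\ell}-c_{p'\ell}$ when $p$ and $p'$ lie on the
line $\ell$. The hypothesis is a polynomial identity in $\bv_1,\ldots,\bv_5$.
Take $\bv_1,\ldots,\bv_4$ general in $\C^2\times\{0\}$ and $\bv_5=\be_3$. Then
$\om_5=0$, and $\bx_{ijk}=(-1)^l\om_l\be_3$ when $\{i,j,k,l\}=\{1,2,3,4\}$.
After division by $\om_1\om_2\om_3\om_4$ the identity becomes
\[ \sum_{l=1}^4(-1)^l\big(c_{ij,ijk}\,\bx_{ij}+c_{jk,ijk}\,\bx_{jk}
-c_{ik,ijk}\,\bx_{ik}\big)~=~\bo. \]
The coefficient of $\bv_1$ gives
$\gamma(13,12)+\gamma(12,14)+\gamma(14,13)=0$. By symmetry, $\gamma$ sums to
zero around every triple $ij,ik,il$. It does so trivially around $ij,jk,ik$.
These are all the triples of pairwise collinear points.

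Set $\alpha_{12}=0$, and $\alpha_p=\gamma(p,12)$ for the six points collinear
with $12$. Then $\gamma(p,p')=\alpha_p-\alpha_{p'}$ for collinear pairs among
these seven points. A remaining point $p=kl$ is collinear with $1k,1l,2l,2k$,
and consecutive points of this list are collinear. So
$\gamma(p,p')+\alpha_{p'}$ has the same value for all four points $p'$, and we
call it $\alpha_p$. Two remaining points $kl$ and $km$ are both collinear with
$1k$. Hence $\gamma(p,p')=\alpha_p-\alpha_{p'}$ for all collinear pairs, and
$\alpha_\ell=c_{p\ell}-\alpha_p$ is well defined.
\end{proof}

\subsection{The construction}

Apply Theorem~\ref{t:mnev} to $X=\mathrm{Spec}\,\mathbb{Z}[\by]/(\bq)$. The
elements of the matroid and its flats of rank two form a configuration of {\em
old} points and lines. For each triple of noncollinear old points, attach a
copy of the Desargues configuration by identifying its base triangle with
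these three points and the three lines joining them. We call this copy a {\em
block}. Its other fourteen elements are {\em new} and belong to no other
block.

Every incidence belongs to a block. Moreover, for points and lines alike,
\begin{equation}\label{link}
\parbox{0.82\textwidth}{every old element has at least two old neighbors, and
it lies in a common block with any two of them.}
\end{equation}
Let $\bff$ be the incidence system of the whole configuration, preceded by two
entries that are identically zero. These two entries are needed in
\S\ref{s:one}.

Given a faithful solution of a block, let $H\subset\GL_3$ be the group of
matrices having the three vertices of the base triangle as eigenvectors. The
only points and lines of $\PP^2$ fixed by $H$ are the vertices and the sides.
Consequently,
\begin{equation}\label{torus}
\parbox{0.82\textwidth}{if a line is not a side, then its images under $H$ are
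not all equal, and they have no common point except possibly a vertex.}
\end{equation}
The dual statement holds as well.

\begin{lemma}\label{l:Z}
The zero set of $\bff$ has an irreducible component $Z$ with the following
properties.
\begin{itemize}
\item[\rm(a)] It is invariant under rescaling and under $\GL_3$, and its
projection to the variables of any block is dense in the closure of $\cD$.
\item[\rm(b)] A general point of $Z$ stays in $Z$ when a matrix of $H$ is
applied to the new elements of one block and all other vectors are kept fixed.
\item[\rm(c)] A general point of $Z$ is faithful and has type $\bq$.
\item[\rm(d)] Every form of degree at most two that vanishes on $Z$ is a
constant linear combination of the entries of $\bff$.
\end{itemize}
\end{lemma}

\begin{proof}
The scheme of realizations of the matroid by vectors in $\C^3$ is smooth and
surjective over $X$. At every realization over $\by=\bo$ its local algebra is
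therefore $\C\{\bt,\by\}/(\bq)$. Now add the old lines. Two of the equations
of a line $\ell$ say that $\bx_\ell=\tau\,\bx_p\times\bx_{p'}$ with a free
parameter $\tau\ne0$. The others become the determinants of the triples
$p,p',p''$ on $\ell$, and these locally generate the determinants of all
triples on $\ell$. So the incidence system of the old elements has a component
$Z_0$ whose general point is faithful and has type $\bq$.

Over these points of $Z_0$, add the new elements of each block in the order
(\ref{order}), keeping the block faithful. This is a tower of open subsets of
vector bundles, and we let $Z$ be its closure. In each block the omitted
equation lies in the local ideal of the other 29. Hence the local algebra only
acquires free variables, so the points of the tower have type $\bq$ and $Z$ is
a component.

A connected group that preserves the zero set preserves each component. Since
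$\GL_3$ and rescaling act transitively on the faithful solutions of a
triangle, (a) follows. A matrix of $H$ only rescales the six old vectors of
its block, which gives (b).

For faithfulness it remains to compare a new element $a'$ of a block with an
element $a$ outside that block. By (b), a relation between $\bx_a$ and
$\bx_{a'}$ that holds on $Z$ still holds when $\bx_{a'}$ alone is moved by
$H$. Since $\bx_{a'}$ represents neither a vertex nor a side, (\ref{torus})
excludes proportionality when the kinds agree. So distinct elements of the
same kind have independent vectors at a general point. In particular $\bx_a$
represents neither a vertex nor a side, and (\ref{torus}) excludes
$\bx_a^\top\bx_{a'}=0$ when the kinds differ. This proves (c).

By invariance under rescaling, it suffices to prove (d) for forms that are
homogeneous in each vector. Such a form involves at most two vectors. By (a)
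and (c), this pair of vectors fills a dense subset of $\C^6$ if the two
elements are not incident, and of the irreducible quadric
$\bx_\ell^\top\bx_p=0$ if they are.
\end{proof}

\begin{theorem}[Rigidity of the Incidence System]\label{t:rigid}
The pair $(\bff,Z)$ is rigid.
\end{theorem}

\begin{proof}
Let $\dl$ be an admissible vector of forms of degree $j\le2$. Its first two
entries vanish on $Z$, since the first two unit vectors are syzygies. By
Lemma~\ref{l:Z}(d), it is enough to find forms $\xi$ of degree $j-1$ with
\begin{equation}\label{goal}
\dl_{p\ell}~=~\bx_\ell^\top\xi_p+\xi_\ell^\top\bx_p\quad\mbox{on }Z
\end{equation}
for every incidence. We use only the following consequence of admissibility.
For each block, with its stress $\la$,
\begin{equation}\label{E}
\sum_{(p,\ell)\ \mathrm{in\ the\ block}}\la_{p\ell}\,\dl_{p\ell}~=~0
\quad\mbox{at a general point of }Z.
\end{equation}

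Let $\eps_a$ denote the multidegree of the variables $\bx_a$. The {\em weight}
of a monomial in $\dl_{p\ell}$ is its multidegree minus $\eps_p+\eps_\ell$. By
rescaling, (\ref{E}) holds for each weight separately, so we may assume that
$\dl$ has a single weight. This weight has at most two negative coordinates.

\medskip\noindent
{\em Case 1: two negative coordinates.} They determine $(p,\ell)$, so $\dl$
has only one nonzero entry. This entry vanishes on $Z$ by (\ref{E}) and
Lemma~\ref{l:des}(a). Take $\xi=\bo$.

\medskip\noindent
{\em Case 2: no negative coordinate.} Then
$\dl_{p\ell}=\bx_\ell^\top B_{p\ell}\,\bx_p$ with constant matrices
$B_{p\ell}$. We may take them traceless without changing $\dl$ on $Z$. The
matrices $\bx_p\bx_\ell^\top$ are traceless on $Z$ too. By (\ref{E}) and
(\ref{burn}), every block satisfies
\[ \sum\la_{p\ell}\,B_{p\ell}\otimes\bx_p\bx_\ell^\top~=~O. \]
Lemma~\ref{l:des}(c), applied to each matrix entry, gives a decomposition
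$B_{p\ell}=A_p+A_\ell$ on each block.

We combine these decompositions. For old points $p,p'$ on the old line $\ell$,
put $\Gamma(p,p')=B_{p\ell}-B_{p'\ell}$. Three old points are either collinear
or the vertices of a block, so $\Gamma$ sums to zero around every triple. Fix
an old point $p_0$, and set $A_{p_0}=O$, $A_p=\Gamma(p,p_0)$ and
$A_\ell=B_{p\ell}-A_p$. This is a decomposition on all old elements. On a base
triangle it differs from the decomposition of the block by one matrix, added
at the points and subtracted at the lines. It therefore extends to every
block. Then $\xi_p=A_p\bx_p$ and $\xi_\ell=A_\ell^\top\bx_\ell$ satisfy
(\ref{goal}).

\medskip\noindent
{\em Case 3: one negative coordinate.} Everything used below is symmetric in
points and lines, so assume that this coordinate belongs to a point $p$. Only
the entries $\dl_{p\ell}$ with this $p$ can be nonzero. The weight is
$-\eps_p$ if $j=1$, and $\eps_a-\eps_p$ for an element $a\ne p$ if $j=2$.
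Accordingly,
\[ \dl_{p\ell}=B_\ell(\bx_\ell)\qquad\mbox{or}\qquad
\dl_{p\ell}=B_\ell(\bx_a\otimes\bx_\ell) \]
with constant linear functionals $B_\ell$. It suffices to show that all
$B_\ell$ can be replaced by a single functional $B$ without changing $\dl$ on
$Z$. This $B$ then defines $\xi_p$, and the rest of $\xi$ is zero.

When $j=2$, call a neighbor $\ell$ of $p$ {\em exceptional} if it equals $a$
or is incident with $a$. There is at most one exceptional neighbor. Consider a
block containing $p$, and number the neighbors of $p$ in it so that $\ell_2$
and $\ell_3$ are not exceptional. Put $\bu_i=\la_{p\ell_i}\bx_{\ell_i}$ and
$C_i=B_{\ell_i}-B_{\ell_3}$. The vectors $\bu_i$ are pairwise independent and
sum to zero.

If $j=1$, equation (\ref{E}) reads $C_1(\bu_1)+C_2(\bu_2)=0$. Since $\GL_3$
moves $(\bu_1,\bu_2)$ to any independent pair, $C_1=C_2=0$. If $j=2$, it reads
\begin{equation}\label{C12}
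C_1(\bx_a\otimes\bu_1)+C_2(\bx_a\otimes\bu_2)~=~0.
\end{equation}
We claim that $C_2=0$. Otherwise $C_2^s\ne0$ on some irreducible summand $s$.
Apply (\ref{burn}), followed by a linear functional on the first factor that
takes the value $1$ at $C_2^s$. We obtain a constant $\beta$ such that
\[ (\bx_a\otimes\bu)^s=0\quad\mbox{on }Z,\qquad\mbox{where }\
\bu=\beta\,\bu_1+\bu_2. \]
A tensor of rank one is neither scalar nor antisymmetric, so $s$ is not the
traceless or the symmetric summand. Thus either $a$ is a point lying on the
line $\bu$, or $a$ is a line coinciding with $\bu$.

The line $\bu$ passes through $p$ and differs from $\ell_1$. It differs from
$\ell_2$ and $\ell_3$ too, because these are not exceptional and a general
point of $Z$ is faithful. So $\bu$ is not a line of the block, and $a$ is not
a line of the block either. If $a$ is a point of the block, then it has no
common neighbor with $p$ there, contrary to Lemma~\ref{l:des}(b). If $a$ is
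outside the block, move the new elements of the block by $H$ as in
Lemma~\ref{l:Z}(b). Up to a factor, this moves $\bu$ by $H$, and it fixes
$\bx_a$. By (\ref{torus}), $a$ must be a point coinciding with a vertex,
contrary to faithfulness. The claim is proved.

By (\ref{C12}), $C_1(\bx_a\otimes\bx_{\ell_1})$ now vanishes on $Z$, and
$C_1=0$ by Lemma~\ref{l:Z}(d) unless $\ell_1$ is exceptional. For both values
of $j$, then, one functional $B$ serves the three neighbors of $p$ in the
block, and it equals $B_\ell$ for each of them that is not exceptional. If $p$
is new, we are done. If $p$ is old, (\ref{link}) shows that all its
nonexceptional old neighbors have the same $B_\ell$. Every block containing
$p$ contains one of these neighbors, so the same $B$ serves every block.
\end{proof}

\section{Reduction to one redundant equation}\label{s:one}

The incidence system has many redundant equations. We absorb all but one of
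them into slack variables.

Let $\bff$ have $m$ entries, and let $\nu=m-\mathrm{codim}\,Z$. The two zero
entries ensure that $\nu\ge2$. Introduce a vector $\bs\in\C^{\nu-1}$ and an
$m\times(\nu-1)$ matrix $W$ of new variables, and put
\[ \bg(\bx,W,\bs)~=~\bff(\bx)-W\bs,\qquad
Y~=~Z\times\C^{m\times(\nu-1)}\times\{\bo\}. \]
The entries of $\bg$ are quadratic forms, and $Y$ has codimension $m-1$.

\begin{lemma}[Slack Variables Preserve Rigidity]\label{l:slack}
The set $Y$ is an irreducible component of $\bg^{-1}(\bo)$, its general point
has type $\bq$, and $(\bg,Y)$ is rigid. There is a homogeneous syzygy $\la$ of
$\bg$ such that $\dl$ is admissible if and only if $\la\dl=0$ on $Y$.
\end{lemma}

\begin{proof}
Let $K$ be the function field of $Z$. By Lemma~\ref{l:G}, the restrictions of
the syzygies of $\bff$ span a space of dimension $\nu$ over $K$. Let the rows
of $\Lambda$ be a basis, beginning with the first two unit vectors. Near a
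general point of $Z$ write $\bff=G\phi$. On $Z$, the range of $G$ is the
kernel of $\Lambda$, and
\[ \bg~=~[\,G,\,-W\,]\begin{bmatrix}\phi\\ \bs\end{bmatrix}. \]
The matrix $[G,-W]$ has full column rank wherever $\Lambda W$ has rank
$\nu-1$. So $(\bg)=(\phi,\bs)$ near a general point of $Y$. This proves the
assertions on the component and the type. It also shows that $\cI(\bg,Y)$
contains $\cI(\bff,Z)$ and the entries of $\bs$. By Lemma~\ref{l:G}, the values
of the syzygies of $\bg$ at a general point of $Y$ form a line. The module of
syzygies is graded, so we can take for $\la$ a homogeneous syzygy that is not
zero on $Y$.

Let $\dl$ be admissible for $(\bg,Y)$, of degree $j\le2$. We may discard its
terms containing $\bs$. By Lemma~\ref{l:G}, $\dl(\bx,W)$ lies in the range of
$[G,-W]$ at a general point of $Y$. That is,
\begin{equation}\label{sigma}
\Lambda\dl~=~\Lambda W\sigma
\end{equation}
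for a unique $\sigma\in K(W)^{\nu-1}$. The entries of $\Lambda W$ are
independent linear forms in $W$ over $K$, so its maximal minors have no common
factor. By Cramer's rule, $\sigma$ is a polynomial in $W$. Comparing degrees
in $W$ gives $\sigma=\sigma^{(0)}+\sigma^{(1)}$, where a superscript denotes
the part of that degree in $W$.

Let $V_i\subset K$ consist of the restrictions of the forms of degree $j-1-i$
in $\bx$. We claim that the coefficients of $\sigma^{(i)}$ lie in $V_i$. The
first two rows of (\ref{sigma}) give
\[ \sum_aW_{ra}\,\sigma^{(i)}_a~=~\dl_r^{(i+1)}\qquad(r=1,2), \]
and the right-hand side has coefficients in $V_i$. Apply to the coefficients
any $\C$-linear functional on $K$ that vanishes on $V_i$. The image
$\bar\sigma$ of $\sigma^{(i)}$ satisfies $\sum_aW_{ra}\bar\sigma_a=0$ for
$r=1,2$. If $i=0$, then $\bar\sigma=\bo$. If $i=1$, the identity for $r$ shows
that $\bar\sigma$ involves only the variables in row $r$ of $W$. This holds
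for both rows, so again $\bar\sigma=\bo$. The claim follows.

We may therefore regard $\sigma$ as a vector of forms of degree $j-1$ in
$(\bx,W)$. By (\ref{sigma}), the coefficient of each monomial in $W$ in
$\dl-W\sigma$ is admissible for $(\bff,Z)$. Theorem~\ref{t:rigid} gives
$\dl=\bff_\bx\xi+W\sigma+\bh$, with $\xi$ of degree $j-1$ in $(\bx,W)$ and
with the entries of $\bh$ in $\cI(\bg,Y)$. The sum of the first two terms is
the Jacobian of $\bg$ applied to $(\xi,O,-\sigma)$.
\end{proof}

\section{Reduction to a square system}\label{s:sq}

We now cut $Y$ down to a curve. The curve has to detect every perturbation
that is not admissible, and we achieve this by adding many auxiliary
variables.

From here on, $\bx\in\C^N$ denotes all the variables of $\bg$. Write
$\dim Y=k+1$, so that $N=m+k$ and $k\ge2$. Choose linear forms
$\bu=(u_0,\ldots,u_k)$ in $\bx$ with no common zero on $Y$ other than the
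origin. Introduce $\bw\in\C^M$, and let $\bQ$ be a vector of $M+k-1$ quadratic
forms in $(\bu,\bw)$. Then $(\bg,\bQ)$ consists of $n=N+M-1$ forms in $n+1$
variables. Put
\[ C~=~\{(\bx,\bw)\in Y\times\C^M~|~\bQ=\bo\}, \]
and let $\cI$ be the ideal generated by $\cI(\bg,Y)$ in $\C[\bx,\bw]$.

\begin{lemma}[Slicing Preserves Rigidity]\label{l:slice}
Let $M$ be sufficiently large and let $\bQ$ be general. Then $C$ is the cone
over an irreducible projective curve. At a general point of $C$, the zero of
$\bg$ has type $\bq$ and the differentials of $\bQ$ are independent on
$Y\times\C^M$. If $\dl$ is a vector of $m$ forms of degree $j\le2$ in
$(\bx,\bw)$ with $\la\dl=0$ on $C$, then
\begin{equation}\label{sl}
\dl~=~\bg_\bx\,\xi+\bh+B\bQ,
\end{equation}
where $\xi$ consists of forms of degree $j-1$, the entries of $\bh$ are forms
in $\cI$, and $B$ is a constant matrix that is zero if $j<2$.
\end{lemma}

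\begin{proof}
The forms $(\bu,\bw)$ define a finite morphism from the projectivization of
$Y\times\C^M$ onto $\PP^{M+k}$. By Bertini's theorems \cite[\S6]{Jou}, the
general quadrics $\bQ$ cut out a smooth irreducible curve in $\PP^{M+k}$. Its
preimage is irreducible, meets any prescribed dense open set, and is a
transversal intersection at its general point. This proves the assertions on
$C$. It also shows that the complete intersection ring
$E=\C[\bu,\bw]/(\bQ)$ is a domain.

The coordinate ring $R$ of $Y$ is a finite module over $S=\C[\bu]$. Choose
homogeneous $r_1,\ldots,r_\rho\in R$ forming a basis of the function field of
$Y$ over $\C(\bu)$, and a nonzero form $\Delta\in S$ with
$\Delta R\subset\bigoplus Sr_i$. Over a general $\bu$ there are $\rho$ points
of $Y$, and the matrix of values of the $r_i$ at these points is invertible.
Put $D=\deg\Delta+\deg\la+2$. This number does not depend on $M$, and we take
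$M\ge2D(k-1)$.

We first show that $E$ is a free $S$-module up to degree $D$. In the algebra
$\C[w_1,\ldots,w_L]/(w_1^2,\ldots,w_L^2)$, multiplication by $w_1+\cdots+w_L$
is injective on each degree below $L/2$ \cite[Chapter 4]{Sta}. Divide the
variables $\bw$ into $k-1$ groups, each of size at least $2D$. Consider the
$M+k-1$ quadrics formed by the squares of all the variables and the square of
the sum of each group. Up to degree $D$, the quotient of $\C[\bw]$ by these
quadrics has the Hilbert series
\[ \chi(\tau)~=~(1+\tau)^M(1-\tau^2)^{k-1}. \]
By semicontinuity, the Hilbert series of $E/(\bu)$ for general $\bQ$ is
coefficientwise at most $\chi$ up to degree $D$. The Hilbert series of $E$ is
exactly $\chi(\tau)/(1-\tau)^{k+1}$. Let $\mathcal{B}$ be a set of monomials in
$\bw$ that is a basis of $E/(\bu)$. It generates $E$ over $S$. By the
dimension count, its members satisfy no $S$-linear relation of degree at most
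$D$ in $E$. Note that $\mathcal{B}$ contains $1$ and all the variables $w_a$.

Now let $\la\dl=0$ on $C$. After subtracting some $B\bQ$, we may assume that
only monomials of $\mathcal{B}$ occur in $\dl$ as a polynomial in $\bw$. In
$R[\bw]$ we have
\[ \Delta\,\la\dl~=~\sum_ir_i\,P_i(\bu,\bw), \]
where each $P_i$ is an $S$-linear combination of $\mathcal{B}$ of degree at
most $D$. Evaluating at the $\rho$ points of $C$ over a general solution
$(\bu,\bw)$ of $\bQ=\bo$ shows that each $P_i$ is zero in $E$. Hence each
$P_i$ is the zero polynomial, and $\la\dl$ vanishes on $Y\times\C^M$. The
coefficient of every monomial in $\bw$ in $\dl$ is thus admissible for
$(\bg,Y)$, and Lemma~\ref{l:slack} gives (\ref{sl}).
\end{proof}

\section{Persistence theorem on perturbed equations}\label{s:main}

The next lemma turns first order information into a statement about all nearby
systems. It makes no assumption on the multiplicity of the curve.

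\begin{lemma}[First Order Criterion]\label{l:crit}
Let $\theta\mapsto\bF_\theta\in\cP(n,n,d)$ be holomorphic near $\theta=0$.
Assume that the zero set of $\bF_0$ near a zero $\bx_*$ is a smooth curve. Let
$\Lambda_\theta(\bx)$ be a row vector, holomorphic near $(0,\bx_*)$, with
$\Lambda_\theta\bF_\theta\equiv0$. Suppose that the range of the derivative of
$\theta\mapsto\bF_\theta$ at $0$ contains every $\dl\in\cP(n,n,d)$ for which
$\Lambda_0\dl$ vanishes on the curve near $\bx_*$.

If $(\bff_i,\bx_i)\to(\bF_0,\bx_*)$ and $\bx_i$ is a nonisolated zero of
$\bff_i\in\cP(n,n,d)$, then $\bff_i=\bF_{\theta_i}$ for all large $i$, with
$\theta_i\to0$.
\end{lemma}

\begin{proof}
Let $T$ be a complement of that range. The mapping
$(\theta,\dl)\mapsto\bF_\theta+\dl$ with $\dl\in T$ is a submersion at the
origin. So $\bff_i=\bF_{\theta_i}+\dl_i$ with $\theta_i\to0$, $\dl_i\in T$ and
$\dl_i\to\bo$. Suppose that $\dl_i\ne\bo$ infinitely often. Along a
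subsequence, $\dl_i/\|\dl_i\|$ converges to a nonzero $\dl\in T$. At every
zero of $\bff_i$ in a fixed small ball about $\bx_*$ we have
$\Lambda_{\theta_i}\dl_i=0$.

The point $\bx_i$ lies on an irreducible affine curve of zeros of $\bff_i$,
and such a curve is connected and unbounded. Each small sphere centered at
$\bx_*$ therefore contains a zero of $\bff_i$ for all large $i$. In the limit,
that sphere contains a zero of $\bF_0$ at which $\Lambda_0\dl=0$. These points
accumulate at $\bx_*$, so $\Lambda_0\dl$ vanishes identically on the curve
near $\bx_*$. By hypothesis $\dl$ lies in the range of the derivative, a
contradiction.
\end{proof}

\begin{theorem}[Persistence Theorem]\label{t:main}
Let $\bq$ be as in \S\ref{s:p}. There is an integer $n_0$ with the following
property. For every $n\ge n_0$ and every even $d\ge2$, there are a system
$\bff_*\in\cP(n,n,d)$, a nonisolated zero $\bx_*$ of $\bff_*$, and open
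neighborhoods $\Sigma\subset\cP(n,n,d)$ of $\bff_*$ and $\Omega\subset\C^n$ of
$\bx_*$, such that every nonisolated zero in $\Omega$ of every system in
$\Sigma$ has dimension one and type $\bq$.
\end{theorem}

\begin{proof}
Every sufficiently large $n$ occurs in Lemma~\ref{l:slice}. Choose general
linear coordinates $\zeta=(\zeta_0,\ldots,\zeta_n)$ on the space of
$(\bx,\bw)$, and regard $\bg$, $\bQ$ and $\la$ as functions of $\zeta$. Let
$C^\circ$ be a dense Zariski open subcone of $C$ on which the following hold:
no $\zeta_i$ vanishes, the zero of $\bg$ has type $\bq$, the differentials of
$\bQ$ are independent on $Y\times\C^M$, and all forms of degree at most two in
$\cI$ belong to $(\bg)$ locally.

Write $d=2\kappa$ and $\pi(\bv)=(v_0^\kappa,\ldots,v_n^\kappa)$. After
projectivization, $\pi^{-1}(C^\circ)$ is a covering of $C^\circ$, and its
sheets differ by multiplying the $v_i$ by $\kappa$-th roots of unity. Each
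hyperplane $\zeta_i=0$ meets the projective curve transversally at a smooth
point where no other coordinate vanishes. A small loop about this point
multiplies $v_i$ alone by a primitive root. So the covering is connected, and
it is an irreducible curve. Choose $\bv_*\in\pi^{-1}(C^\circ)$ with $v_0=1$.

Every vector $\dl$ of forms of degree $d$ in $\bv$ has a unique expansion
\begin{equation}\label{exp}
\dl~=~\sum_\alpha\bv^\alpha\,(\dl_\alpha\circ\pi),
\end{equation}
where $\alpha\in\{0,\ldots,\kappa-1\}^{n+1}$ has
$|\alpha|\in\{0,\kappa,2\kappa\}$, and $\dl_\alpha$ consists of forms of degree
$2-|\alpha|/\kappa$ in $\zeta$.

\medskip\noindent
{\em The family.} Let $\theta=(\eta,(\bh_\alpha),B,\bQ')$. Here $\eta$ is a
vector of $n+1$ forms of degree $\kappa$ in $\bv$, each $\bh_\alpha$ is a
vector of $m$ forms of degree $2-|\alpha|/\kappa$ in $\cI$, the matrix $B$ is
constant, and $\bQ'$ is a vector of $n-m$ forms of degree $d$ in $\bv$. Put
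$\pi_\theta=\pi+\eta$ and $\bQ_\theta=\bQ\circ\pi+\bQ'$, and define
\[ \bF_\theta~=~\begin{bmatrix}
\bg\circ\pi_\theta+\sum_\alpha\bv^\alpha\,(\bh_\alpha\circ\pi_\theta)
+B\bQ_\theta\\[2pt] \bQ_\theta\end{bmatrix}. \]
This is a vector of $n$ forms of degree $d$. Setting $v_0=1$ identifies the
space of such vectors with $\cP(n,n,d)$. Let $\bff_*=\bF_0$, and let $\bx_*$
correspond to $\bv_*$.

Near $\bv_*$, the sum over $\alpha$ equals $L_\theta\,(\bg\circ\pi_\theta)$
for a matrix $L_\theta(\bv)$ that is holomorphic in $(\theta,\bv)$, with
$L_0=O$. For $(\theta,\bv)$ near $(0,\bv_*)$, the local ideal of $\bF_\theta$
is therefore $(\bg\circ\pi_\theta,\bQ_\theta)$. The mapping $\pi_\theta$ is
locally biholomorphic there, so the zeros of $\bg\circ\pi_\theta$ have type
$\bq$. The differentials of $\bQ_\theta$ and $v_0-1$ are independent on their
manifold, because this is so at $(0,\bv_*)$. Hence, for small $\theta$, all
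zeros of $\bF_\theta$ in a fixed neighborhood of $\bx_*$ have dimension one
and type $\bq$.

\medskip\noindent
{\em The criterion.} The row vector
\[ \Lambda_\theta~=~(\la\circ\pi_\theta)\,(I+L_\theta)^{-1}\,[\,I,\,-B\,] \]
satisfies $\Lambda_\theta\bF_\theta\equiv0$ and
$\Lambda_0=(\la\circ\pi,\bo)$. Suppose that $\Lambda_0$ annihilates
$(\dl,\dl')$ on the curve near $\bx_*$. By irreducibility and homogeneity,
$(\la\circ\pi)\,\dl$ vanishes on all of $\pi^{-1}(C^\circ)$. This set is
invariant under multiplication of the $v_i$ by $\kappa$-th roots of unity, and
the terms of (\ref{exp}) transform by distinct characters. Thus
$\la\dl_\alpha=0$ on $C$ for every $\alpha$. Lemma~\ref{l:slice} gives
$\dl_\alpha=\bg_\zeta\,\xi_\alpha+\bh_\alpha+B_\alpha\bQ$, where $B_\alpha=O$
for $\alpha\ne0$. Consequently
\[ \dl~=~(\bg_\zeta\circ\pi)\,\eta+\sum_\alpha\bv^\alpha(\bh_\alpha\circ\pi)
+B_0\,(\bQ\circ\pi)\qquad\mbox{with}\quad
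\eta=\sum_\alpha\bv^\alpha(\xi_\alpha\circ\pi), \]
and $\eta$ has degree $\kappa$. So $(\dl,\dl')$ is the derivative of
$\bF_\theta$ at $0$ in the direction $(\eta,(\bh_\alpha),B_0,\dl')$.

By Lemma~\ref{l:crit}, a system close enough to $\bff_*$ that has a
nonisolated zero close enough to $\bx_*$ equals $\bF_\theta$ for a small
$\theta$. The theorem follows.
\end{proof}

The pairs $(\bff,\bx)\in\cP(n,n,d)\times\C^n$ for which $\bx$ is a nonisolated
zero of $\bff$ form an algebraic set $\mathcal{N}$, by semicontinuity of the
fiber dimension.

\begin{corollary}[Generic Ultrasingularity]\label{c:comp}
For $n\ge n_0$ and even $d\ge2$, the set $\mathcal{N}$ has an irreducible
component whose general member is an ultrasingular zero of dimension one and
nullity $b+1$. In particular, semiregular zeros are not dense in
$\mathcal{N}$.
\end{corollary}

\begin{proof}
Take any component through $(\bff_*,\bx_*)$. The local dimension and the
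nullity are constant on a dense Zariski open subset of it, and this subset
meets $\Sigma\times\Omega$.
\end{proof}

\begin{remark}[On the scope of the theorem]
Like the convergence theorems of \cite{Zeng}, Theorem~\ref{t:main} is local in
the solution. The systems in $\Sigma$ may have other nonisolated zeros outside
$\Omega$, and we make no claim about those. The component in
Corollary~\ref{c:comp} is not claimed to have the largest dimension. The
number $n_0$ produced by the proof is very large, and we have not estimated
it.
\end{remark}

\section{Lower bounds for Newton's iteration and deflation}\label{s:n}

We now take $\bq=y^\mu$. One step of depth-deflation \cite{DLZ},
\cite[\S9]{Zeng} replaces $\bff$ by
\begin{equation}\label{defl}
(\bx,\bv)~\longmapsto~\big(\bff(\bx),~J(\bx)\,\bv,~R\,\bv-\be\big),
\end{equation}
where $\be\ne\bo$ and $R$ is a random matrix with as many rows as the nullity.

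\begin{theorem}[Lower Bounds on an Open Set]\label{t:newton}
Let $\mu\ge2$, and let $\Sigma$ and $\Omega$ be given by Theorem~\ref{t:main}
for $\bq=y^\mu$. Let $\hat\bx\in\Omega$ be any nonisolated zero of any
$\bff\in\Sigma$. There is an arc $\bx(\tau)$ with $\bx(0)=\hat\bx$, at a
distance of exact order $|\tau|$ from $\bff^{-1}(\bo)$, such that the
following hold.
\begin{itemize}
\item[\rm(a)] One step of {\rm(\ref{ni})} from $\bx(\tau)$ multiplies the
distance to $\bff^{-1}(\bo)$ by a factor that tends, as $\tau\to0$, to $1$ if
$r\le n-2$ and to $1-1/\mu$ if $r=n-1$.
\item[\rm(b)] The point $\bx(\tau)$ is a zero, and hence a stationary point
for every $r$, of a system whose data error $\eps$ has exact order
$|\tau|^\mu$. Its error as a solution of $\bff=\bo$ thus has exact order
$\eps^{1/\mu}$.
\end{itemize}
Moreover, for almost all choices of the matrices $R$, depth-deflation at
$\hat\bx$ reaches a semiregular zero after exactly $\mu-1$ steps.
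\end{theorem}

\begin{proof}
By Theorem~\ref{t:main} and Lemma~\ref{l:G}, there are coordinates $(t,y,\bz)$
at $\hat\bx$ in which $\bff=G\phi$ with $\phi=(y^\mu,\bz)$. Let $\bx(\tau)$
have the coordinates $(0,\tau,\bo)$. Then $\|\bff(\bx(\tau))\|$ has exact
order $|\tau|^\mu$, and the system $\bff-\bff(\bx(\tau))$ proves (b).

At $\bx(\tau)$ we have $J=G\phi_\bx+O(\tau^\mu)$, and the rows of $\phi_\bx$
are $\mu\tau^{\mu-1}dy$ and $d\bz$. So the singular value $\sigma_{n-2}(J)$ is
bounded away from zero, $\sigma_{n-1}(J)$ has exact order $|\tau|^{\mu-1}$,
and $\sigma_n(J)=O(\tau^\mu)$. Let $\bs=J_\rkr^\dagger\bff$. If $r\le n-2$,
then $\bs=O(\tau^\mu)$ and the factor tends to $1$.

If $r=n-1$, then $\bs=O(\tau)$. The matrix $J_\rkr$ maps
$(\tau/\mu)\,\partial/\partial y$ to $\bff+O(\tau^{\mu+1})$. Since $J\bs$ is
the orthogonal projection of $\bff$ onto the range of $J_\rkr$, we get
$J\bs=\bff+O(\tau^{\mu+1})$. Hence $\phi_\bx\bs=\phi+O(\tau^{\mu+1})$. The new
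iterate therefore has the coordinates
\[ t=O(\tau),\qquad y=(1-1/\mu)\,\tau+O(\tau^2),\qquad\bz=O(\tau^2). \]
At both iterates the distance to the curve is $c\,|y|+O(\tau^2)$ with the same
constant $c>0$. This proves (a).

The entries of $(\bff,J\bv)$ generate the same ideal as those of
$(\phi,\phi_\bx\bv)$. For almost all $R$, the equations $d\bz(\bv)=\bo$ and
$R\bv=\be$ determine a holomorphic solution $\bv=\bv(\bx)$ with
$dy(\bv)\ne0$ at $\hat\bx$. The ideal of (\ref{defl}) is then
$(y^{\mu-1},\,\bz,\,\bv-\bv(\bx))$. Each step lowers the exponent by one, and
the zero is semiregular exactly when the exponent is one.
\end{proof}

\section{A note on the cases where semiregularity is generic}\label{s:d}

The following elementary observations show which features of the examples are
necessary.

\begin{proposition}\label{p:dense}
Let $d\ge1$ and $\bff\in\cP(n,m,d)$. Assume that $\bff^{-1}(\bo)$ is a
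manifold of dimension $k$ near a zero $\bx_*$, and let $Z$ be its component
through $\bx_*$. In each of the following cases, $\bx_*$ is a semiregular zero
of dimension $k$ of systems in $\cP(n,m,d)$ arbitrarily close to $\bff$.
\begin{itemize}
\item[\rm(a)] There is no redundant equation, that is, $m=n-k$.
\item[\rm(b)] The degree of $Z$ is at most $d$. This includes isolated zeros,
linear spaces and hypersurfaces.
\end{itemize}
\end{proposition}

\begin{proof}
In case (a), add $\eps A(\bx-\bx_*)$ with a surjective matrix $A$. For small
$\eps\ne0$ the Jacobian is surjective, and the implicit function theorem
applies. In case (b), the cones over $Z$ obtained from general linear
projections supply $n-k$ polynomials of degree at most $\deg Z$ that vanish on
$Z$ and have independent differentials at $\bx_*$ \cite{Mum70}. Add $\eps$
times these polynomials to $n-k$ entries of $\bff$. For small $\eps\ne0$ the
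Jacobian has rank at least $n-k$, while $Z$ still consists of zeros. So
$\bx_*$ is semiregular of dimension $k$. If $Z$ is a hypersurface, its
equation divides a nonzero entry of $\bff$, and hence $\deg Z\le d$.
\end{proof}

For even degrees and large codimension, the condition on the number of
equations in (a) cannot be relaxed at all.

\begin{corollary}[All Shapes with a Redundant Equation]\label{c:shape}
Let $n_0$ be given by Theorem~\ref{t:main} for $\bq=y^2$. Let $k\ge1$, let
$d\ge2$ be even, and assume $m\ge n-k+1\ge n_0$. Then some system in
$\cP(n,m,d)$ has a zero of type $y^2$ and dimension $k$ near which no nearby
system has a semiregular zero of dimension $k$.
\end{corollary}

\begin{proof}
Take the system of Theorem~\ref{t:main} in $n'=n-k+1$ variables. Add $k-1$
variables that do not occur and $m-n'$ zero entries. Suppose that this system
and the zero $(\bx_*,\bo)$ are a limit of systems with semiregular zeros of
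dimension $k$. Restrict those systems to affine $n'$-planes that pass through
those zeros, are transversal to the zero manifolds, and converge to
$\C^{n'}\times\{\bo\}$. The restrictions have curves of zeros with Jacobians
of rank $n'-1$. Multiply them by general $n'\times m$ matrices converging to
$[I,O]$. This preserves the curves and the rank. We obtain square systems
converging to $\bff_*$ with nonisolated zeros of nullity one converging to
$\bx_*$, contrary to Theorem~\ref{t:main}.
\end{proof}

\section{Conclusion}

Semiregularity is a real restriction in the theory of the rank-$r$ Newton's
iteration and does not follow from genericity. For complex polynomial systems
of even degree in sufficiently many variables, a single redundant equation can
preserve any complete intersection multiplicity structure defined over the
integers, under all small perturbations that leave a nonisolated solution
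nearby. Odd degrees remain open. So do the smallest number of variables in
which this occurs, and the existence of an example in which all nonisolated
zeros of all nearby systems are ultrasingular.

\begin{thebibliography}{99}

\bibitem{Car} D. Cartwright, {\em Lifting matroid divisors on tropical
curves}, Res. Math. Sci. 2 (2015); arXiv:1502.03759.

\bibitem{Chu} M. T. Chu, {\em On a numerical treatment for the curve-tracing
of the homotopy method}, Numer. Math. 42 (1983), 323--329.

\bibitem{CHW} E. R. Cobian, J. D. Hauenstein and C. W. Wampler, {\em Robust
numerical algebraic geometry}, arXiv:2403.18749.

\bibitem{DLZ} B. H. Dayton, T.-Y. Li and Z. Zeng, {\em Multiple zeros of
nonlinear systems}, Math. Comp. 80 (2011), 2143--2168.

\bibitem{HW} J. D. Hauenstein and C. W. Wampler, {\em Isosingular sets and
deflation}, Found. Comput. Math. 13 (2013), 371--403.

\bibitem{Iar} A. Iarrobino, {\em Reducibility of the families of
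0-dimensional schemes on a variety}, Invent. Math. 15 (1972), 72--77.

\bibitem{Jou} J.-P. Jouanolou, {\em Th\'eor\`emes de Bertini et applications},
Progr. Math. 42, Birkh\"auser, 1983.

\bibitem{Laf} L. Lafforgue, {\em Chirurgie des grassmanniennes}, CRM Monograph
Series 19, Amer. Math. Soc., 2003.

\bibitem{LV} S. H. Lee and R. Vakil, {\em Mn\"ev-Sturmfels universality for
schemes}, arXiv:1202.3934.

\bibitem{LVZ} A. Leykin, J. Verschelde and A. Zhao, {\em Newton's method with
deflation for isolated singularities of polynomial systems}, Theoret. Comput.
Sci. 359 (2006), 111--122.

\bibitem{Mnev} N. E. Mn\"ev, {\em The universality theorems on the
classification problem of configuration varieties and convex polytopes
varieties}, Lecture Notes in Math. 1346, Springer, 1988, 527--543.

\bibitem{Mum62} D. Mumford, {\em Further pathologies in algebraic geometry},
Amer. J. Math. 84 (1962), 642--648.

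\bibitem{Mum70} D. Mumford, {\em Varieties defined by quadratic equations}, in
Questions on Algebraic Varieties, Cremonese, Rome, 1970, 29--100.

\bibitem{SW} A. J. Sommese and C. W. Wampler, {\em Exceptional sets and fiber
products}, Found. Comput. Math. 8 (2008), 171--196.

\bibitem{Sta} R. P. Stanley, {\em Algebraic Combinatorics: Walks, Trees,
Tableaux, and More}, Springer, 2013.

\bibitem{Tseng} D. Tseng, {\em Collections of hypersurfaces containing a
curve}, arXiv:1702.06517.

\bibitem{Vakil} R. Vakil, {\em Murphy's law in algebraic geometry:
badly-behaved deformation spaces}, Invent. Math. 164 (2006), 569--590.

\bibitem{Zeng} Z. Zeng, {\em A Newton's iteration converges quadratically to
nonisolated solutions too}, arXiv:2101.09180.

\bibitem{Zeng2} Z. Zeng, {\em Singular algebraic equations with empirical
data}, arXiv:2102.09496.

\end{thebibliography}

\end{document}
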